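# Mixing Myopic and Reactive Players: Tight Bounds for Iterated Boolean Games with LDL Goals over Finite Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For iterated Boolean games with goals in Linear Dynamic Logic on finite traces (LDLf), Gutierrez, Perelli and Wooldridge showed that the existence of a pure Nash equilibrium is decidable in 2EXPTIME. They also gave an EXPSPACE bound when all players are *myopic*, that is, ignore the history. We show that both bounds are optimal and that the cases between them are harder. With at least three players, of whom some but not all are myopic, the problem is 2EXPSPACE-complete. In that case the equilibrium runs still have an automata characterisation, but nondeterministic automata can require triply exponentially many states, and deterministic automata quadruply exponentially many. For every number of players (at least two) and of myopic players, we determine the complexity and the number of exponentials needed by alternating, nondeterministic and deterministic automata. The main tool is a result on synthesis: it is 2EXPSPACE-complete to decide whether, for some $t$, an LTLf formula can be enforced on all traces of length exactly $t$.

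**Keywords:** Boolean games, finite traces, Nash equilibrium, myopic strategies, lower bounds.

## 1. Introduction

In an *iterated Boolean game* [8], each player owns some Boolean variables, gives them values in every round, and wants the resulting play to satisfy a temporal goal. Gutierrez, Perelli and Wooldridge [10] study these games with LDLf goals, where a goal is achieved if some finite prefix of the play satisfies it. They construct a doubly exponential automaton for the *Nash runs*, the plays produced by Nash equilibria, and so decide the existence of an equilibrium in 2EXPTIME. They also consider games in which every player must be myopic, and solve them in EXPSPACE.

In this paper we ask how far these results can be improved. We let each player be either myopic or *reactive* (unrestricted), which covers both settings. Myopic strategies are the simpler ones, so one might expect a single doubly exponential construction to handle all such games. No such construction exists.

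For $n\ge2$ players, of whom $\mu$ are myopic, our results are as follows.

| Type | Players | Equilibrium existence and checking | Alternating | Nondeterministic | Deterministic |
|---|---|---|---|---|---|
| I | $\mu=n$ | EXPSPACE-complete | 1 | 2 | 2 |
| II | $\mu=0$, or $(n,\mu)=(2,1)$ | 2EXPTIME-complete | 2 | 2 | 2 |
| III | $n\ge3$ and $0<\mu<n$ | **2EXPSPACE-complete** | 2 | **3** | **4** |

An entry $k$ in the last three columns means that $k$-fold exponentially many states are sufficient, and in the worst case necessary, to recognise the Nash runs. Every lower bound holds for each fixed pair $(n,\mu)$ of its type, and already for goals in LTLf. The bounds on automata need no complexity-theoretic assumption.

There are three main contributions. Firstly, the last row shows that a single myopic player among three is more expensive than none or all. Such a game can have equilibria and yet require a strategy with triply exponentially many states in each of them.

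Secondly, the hardness arises even when the myopic player only announces the end of the trace. It therefore also applies to games repeated for a fixed number of rounds. For two reactive players, deciding whether some number of rounds admits an equilibrium is 2EXPSPACE-complete, and so is the corresponding synthesis problem.

Thirdly, in the original setting of [10], with no myopic players, even alternation cannot remove an exponential from the automaton for Nash runs.

### Motivation and Previous Work

A myopic player models a component that runs on a timetable, such as a scheduler or a timeout. Such components usually work alongside others that do react. Games in which all players are myopic were studied for LTL goals in [9] and for LDLf goals in [10].

The EXPSPACE bound for $\mu=n$ and the 2EXPTIME bound for $\mu=0$ are from [10]. That paper gives no lower bound for myopic games, and its 2EXPTIME-hardness proof uses four players and an extension of LDLf by prefix quantifiers. Our hardness proofs for types I and II adapt standard arguments, and are included to complete the table. Their closest relatives are the 2EXPTIME-completeness of LTLf synthesis [7] and the EXPSPACE-completeness of LTLf model checking for non-terminating transducers [1]. The doubly exponential state bound for type I is likewise close to the one for prefix automata in [1].

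For type III, decidability with LTL goals follows from the work of Berthon et al. on hierarchical observation [2]. On explicitly given graphs, Chatterjee and Doyen [5] solve games with a blind player and an informed ally. Bruyère et al. [3] recognise equilibrium outcomes, for automatic preferences, by alternating automata that play the punishment games while reading the outcome. Our upper bound uses the same idea. To our knowledge, the lower bounds for type III, the fixed-horizon results, and the alternating lower bound for type II are new.

Our main reduction combines two known ideas. One is the backward verification of a computation, by which Jančar and Sawa [12] reproved Holzer's theorem [11] that emptiness of one-letter alternating automata is PSPACE-hard. The other lets an opponent select the position at which a long word is checked [17]; see [13] for its use with doubly exponential numbers. An encoding is needed because hardness on explicit graphs does not automatically scale to the automata of LTLf formulae. For example, emptiness of those doubly exponential automata is only PSPACE-complete [6].

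## 2. Formal Framework

### 2.1. Goals over Finite Traces

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. A quantity is *$k$-exponential* if it is at most $\exp_k$ of a polynomial in the input size. In the size of a formula, a variable counts as one symbol.

A *trace* over a set $\Phi$ of variables is a nonempty finite word over $2^\Phi$, and a *play* is an infinite one. Rounds are numbered from $0$. A play satisfies a formula if one of its nonempty prefixes does.

The only property of LDLf we need is that a formula can be translated, in exponential time, into a nondeterministic automaton for the traces that satisfy it [6, 7]. The lower bounds use the fragment LTLf, with the operators $\mathsf X$ (strong next), $\mathsf U$, $\mathsf F$ and $\mathsf G$. We write $\mathit{last}$ for $\neg\mathsf X\top$.

### 2.2. Games, Strategies and Nash Equilibria

A game $\mathcal G$ consists of players $1,\dots,n$, a partition $\Phi_1,\dots,\Phi_n$ of $\Phi$, LDLf goals $\gamma_1,\dots,\gamma_n$, and a designation of each player as myopic or reactive.

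As in [10], a strategy for player $i$ is a deterministic finite-state machine. In each round it outputs a subset of $\Phi_i$ determined by its state, and then updates its state on reading the valuation of that round. A move thus depends on earlier rounds only. A strategy is *myopic* if the update ignores the valuation, and myopic players must use myopic strategies.

A profile $\vec\sigma$ produces an ultimately periodic play. A player *loses* if this play does not satisfy its goal. The profile is a *Nash equilibrium* if no losing player can achieve its goal by changing its own strategy, and its play is then a *Nash run*.

A trace is *consistent* with a collection of strategies if in each round it contains the moves they prescribe after the earlier rounds. Any finite sequence of moves can be output by a myopic machine. Hence, for both kinds of player:

> (†) $\vec\sigma$ is a Nash equilibrium if and only if, for every losing player $j$, no trace consistent with $\vec\sigma_{-j}$ satisfies $\gamma_j$.

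An automaton on infinite words *recognises the Nash runs* if they are exactly the ultimately periodic words it accepts. Automata are one-way. In lower bounds we allow any acceptance condition determined by the states visited infinitely often.

**Equilibrium checking.** We consider three problems from [10]. *NE Non-Emptiness* asks whether a game has a Nash equilibrium. *E-Nash* and *A-Nash* ask whether some, respectively every, Nash run satisfies a given LDLf formula.

### 2.3. Games with a Fixed Horizon

For $t\ge1$, let $\mathcal G[t]$ be the game that stops after $t$ rounds and evaluates each goal on the whole trace. Its Nash runs are traces of length $t$, and (†) holds for it with traces of that length.

A myopic player can supply the horizon. Let $\mathcal G^+$ be obtained from $\mathcal G$ by adding a myopic *clock* player, with one fresh variable $\mathit{end}$ and the goal $\mathsf F\,\mathit{end}$, and replacing each $\gamma_i$ by
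$$\gamma_i\wedge\big(\neg\mathit{end}\ \mathsf U\ (\mathit{end}\wedge\mathit{last})\big).$$

**Lemma 1.** *An ultimately periodic play $\pi$ is a Nash run of $\mathcal G^+$ if and only if, for some $t$, the variable $\mathit{end}$ first holds in round $t-1$ and the first $t$ letters of $\pi$, with $\mathit{end}$ erased, form a Nash run of $\mathcal G[t]$.*

*Proof.* The clock can achieve its goal alone, so $\mathit{end}$ occurs in every Nash run. Suppose the clock first sets it in round $t-1$. As the clock is myopic, no other player can change this round. Hence, whatever the others do, player $i$ achieves its new goal exactly when the first $t$ letters satisfy $\gamma_i$. An equilibrium of $\mathcal G^+$ therefore restricts to one of $\mathcal G[t]$.

Conversely, take an equilibrium of $\mathcal G[t]$ with the required trace. Let each player follow it for $t$ rounds and then output its part of $\pi$, and let the clock output its part of $\pi$ throughout. By the same observation, this is an equilibrium of $\mathcal G^+$. ∎

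## 3. Automata for Nash Runs

For each player $j$, take a $1$-exponential nondeterministic automaton $\mathcal N_j$ for the traces having a nonempty prefix that satisfies $\gamma_j$, with accepting states that are sinks with self-loops. Read as a Büchi automaton, it accepts the plays satisfying $\gamma_j$. Let $\mathcal D_j$ be its subset automaton, whose transitions we write as $q\cdot v$.

After $j$ deviates, its reactive opponents can respond, while its myopic opponents continue as in the intended play. We express this by an alternating safety automaton $\mathcal B_j$. Its states are $(q,\mathrm{on})$ and $(q,\mathrm{off})$, for $q$ a state of $\mathcal D_j$. It starts in the initial state of $\mathcal D_j$, in mode on.

Let $a$ range over the moves of $j$, and $r$ over the joint moves of its reactive opponents. Write $v[a]$ and $v[r,a]$ for the letter $v$ with the corresponding moves overwritten. The transitions are
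$$\delta((q,\mathrm{on}),v)=(q\cdot v,\mathrm{on})\wedge\bigwedge_{a\ne v\cap\Phi_j}(q\cdot v[a],\mathrm{off}),$$
$$\delta((q,\mathrm{off}),v)=\bigvee_r\bigwedge_a\,(q\cdot v[r,a],\mathrm{off}).$$
A pair whose first component is accepting in $\mathcal D_j$ is replaced by *false*. All infinite branches are accepting.

**Lemma 2.** *An ultimately periodic play $\pi$ is a Nash run if and only if, for each $j$, either $\pi$ satisfies $\gamma_j$ or $\mathcal B_j$ accepts $\pi$. A Nash run $uw^\omega$ is produced by an equilibrium whose machines have at most $(n+1)\,|uw|\prod_j|\mathcal D_j|$ states.*

*Proof.* Suppose the equilibrium $\vec\sigma$ produces $\pi$ and $j$ loses. Each branch of $\mathcal B_j$ feeds a word to $\mathcal D_j$. Resolve each disjunction by the joint move that $\vec\sigma$ prescribes after that word. The word then stays consistent with $\vec\sigma_{-j}$: in mode on it is a prefix of $\pi$, and in mode off the myopic opponents still prescribe their moves in $\pi$. By (†), no branch reaches *false*.

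Conversely, let $\pi=uw^\omega$ satisfy the condition. For a losing player $j$, acceptance by $\mathcal B_j$ is a finite safety game on pairs consisting of a state and a position in the lasso $uw$. Fix a positional winning strategy in each of these games.

Let each myopic player output its part of $\pi$. Let each reactive player track the lasso position and the states of all $\mathcal D_j$ on the actual history, and also output its part of $\pi$, with one exception. If the first round that differs from $\pi$ does so only in the variables of one losing player $j$, then the reactive opponents of $j$ follow the positional strategy for $j$ from the next round on.

This profile produces $\pi$ and has the stated size. For a losing player $j$, every trace consistent with $\vec\sigma_{-j}$ follows a branch of an accepting run of $\mathcal B_j$, and so does not satisfy $\gamma_j$. Now apply (†). ∎

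**Theorem 3.** *The upper bounds in the table hold, even when $n$ is part of the input. If a game has an equilibrium, it has one with $2$-exponential machines in types I and II, and with $3$-exponential machines in type III.*

*Proof.* By Lemma 2, the alternating Büchi automaton
$$\mathcal A=\bigwedge_j(\mathcal N_j\vee\mathcal B_j)$$
recognises the Nash runs of any game. It is $2$-exponential. It has a $3$-exponential nondeterministic Büchi equivalent [15], and hence a $4$-exponential deterministic Rabin equivalent [16]. Searching the nondeterministic automaton on the fly decides emptiness in space polynomial in the size of $\mathcal A$. A nonempty $\omega$-regular language contains an ultimately periodic word, so this solves NE Non-Emptiness in 2EXPSPACE.

In types I and II, each player $j$ falls under one of two cases.

* *No opponent of $j$ is myopic.* The off transitions do not depend on the input, so each off state accepts all words or none. Solving a safety game on $\mathcal D_j$ determines which. Replacing these states by *true* or *false* makes $\mathcal B_j$ deterministic.
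* *No opponent of $j$ is reactive.* Then $\mathcal B_j$ says that $\mathcal N_j$ accepts no trace that agrees outside $\Phi_j$ with a prefix of the input. A universal safety automaton on the states of $\mathcal N_j$ checks this. It is $1$-exponential, and its subset automaton is deterministic and $2$-exponential.

Take the product of these deterministic automata and all the $\mathcal D_j$. Call a state accepting if, for each $j$, either $\mathcal D_j$ accepts or $\mathcal B_j$ has not failed. Each of these properties changes at most once along a play. The product is therefore a $2$-exponential deterministic Büchi automaton for the Nash runs, which gives 2EXPTIME. In type I the second case always applies, so $\mathcal A$ can be made $1$-exponential, which gives EXPSPACE.

For E-Nash, intersect with the automaton of the given formula before testing emptiness. For A-Nash, intersect with its complement. Use the deterministic version in type II, and otherwise the nondeterministic version or its dual.

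Finally, a nonempty nondeterministic Büchi automaton accepts a lasso of length at most twice its number of states. Lemma 2 then bounds the machines. ∎

**Padding.** Add a player of either kind whose goal is $\top$ and whose only variable occurs in no goal. This does not affect the condition of Lemma 2, so the Nash runs change only by acquiring an unconstrained variable. It therefore suffices to prove the lower bounds for the following games:

* Type I: two myopic players.
* Type II: a reactive player 1, and a player 2 of each kind.
* Type III: the same two players as in type II, together with a myopic clock.

## 4. Synthesis with a Fixed Horizon

Split the variables of a formula $\varphi$ between two players, *Prover* and *Refuter*. The *spectrum* $\mathrm{Sp}(\varphi)$ is the set of $t\ge1$ for which Prover has a strategy whose consistent traces of length exactly $t$ all satisfy $\varphi$.

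**Example.** Let Refuter control $e$, and let $\varphi=(e\to\mathsf X\,\mathit{last})\wedge(\neg e\to\mathsf X\mathsf X\,\mathit{last})$. Every play has a prefix satisfying $\varphi$, but Refuter determines its length. Thus $\mathrm{Sp}(\varphi)=\emptyset$.

### 4.1. Constraints between Distant Rounds

Fix $m\ge1$ and let $L=2^m$. Prover's variables include $c_0,\dots,c_{m-1}$, which encode a number $c$. We divide time into *rows* of $L$ rounds.

A *constraint system* $S$ consists of propositional formulae $I,H,V,E$. In $H$, the symbol $p'$ stands for the value of $p$ one round later. In $V$, the symbol $p''$ stands for its value $L$ rounds later. A trace of length $t$ is *valid* if:

* $c=s\bmod L$ in each round $s$;
* $I$ holds in round $0$, and $E$ holds in round $t-1$;
* $H$ holds in each round $s<t-1$, and $V$ holds in each round $s<t-L$.

Give Refuter fresh variables $y_0,\dots,y_{m-1}$, called the *pointer*. With $\mathit{flip}_h=c_h\oplus\mathsf Xc_h$, define
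$$\mathit{count}=\bigwedge_h\neg c_h\ \wedge\ \mathsf G\Big(\neg\mathit{last}\to\mathit{flip}_0\wedge\bigwedge_{h\ge1}\big(\mathit{flip}_h\leftrightarrow(\mathit{flip}_{h-1}\wedge c_{h-1})\big)\Big),$$
$$\mathit{at}=\bigwedge_h\big(c_h\leftrightarrow\mathsf F(\mathit{last}\wedge y_h)\big).$$
Let $\tilde H$ be $H$ with each $p'$ replaced by $\mathsf Xp$. Let $\tilde V$ be $V$ with each $p''$ replaced by $\mathsf X(\neg\mathit{at}\ \mathsf U\ (\mathit{at}\wedge p))$. Put
$$\varphi_S=\mathit{count}\wedge I\wedge\mathsf G(\neg\mathit{last}\to\tilde H)\wedge\mathsf G\big((\mathit{at}\wedge\mathsf X\mathsf F\,\mathit{at})\to\tilde V\big)\wedge\mathsf F(\mathit{last}\wedge E).$$
This formula has size $O(m|V|+|I|+|H|+|E|)$.

**Lemma 4.** *A valid trace satisfies $\varphi_S$ for all values of the pointer. Conversely, suppose that all traces of length $t$ consistent with a Prover strategy $\sigma$ satisfy $\varphi_S$. Let $\sigma^0$ behave as $\sigma$ does when the pointer is always $0$. Then all traces of length $t$ consistent with $\sigma^0$ are valid.*

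*Proof.* The formula $\mathit{count}$ expresses the first condition of validity. Given that condition, $\mathit{at}$ holds exactly in the rounds congruent modulo $L$ to the final value $j$ of the pointer. So $\varphi_S$ expresses validity, except that it checks $V$ only in those rounds. This proves the first claim.

For the second, take a trace of length $t$ consistent with $\sigma^0$, and any $j<L$. Set the pointer to $j$ in the last round and to $0$ before it. Prover's moves depend on earlier rounds only, so the result is consistent with $\sigma$ and satisfies $\varphi_S$. Since $j$ was arbitrary, the trace is valid. ∎

### 4.2. Simulating Doubly Exponential Space

Let $K=2^L=\exp_2(m)$. Let $M$ be a deterministic one-tape Turing machine with state set $Q$, tape alphabet $\Delta$ and a total transition function, and let $R\subseteq Q$. We run $M$ on an initially blank circular tape with cells $\mathbb Z_K$.

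With $\Gamma=\Delta\cup(Q\times\Delta)$, the configuration after $T$ steps is a map $x_T:\mathbb Z_K\to\Gamma$. We have $x_0(0)=(q_0,\square)$, and $x_0(i)=\square$ for $i\ne0$. There is a local rule $f:\Gamma^3\to\Gamma$ such that
$$x_{T+1}(i)=f\big(x_T(i-1),x_T(i),x_T(i+1)\big).$$

In a trace with $T+1$ rows, Prover will claim in row $r$ that $x_{T-r}(i_r)=z_r$. It justifies the claim by naming three symbols of the preceding configuration, and Refuter selects one of them as the next claim. The address $i_r$ fits in one row. The time $T-r$ may be far too large to write down, but it is represented by the number of rows remaining.

Besides $c$, Prover controls:

* a symbol $z\in\Gamma$ and a triple $u=(u_{-1},u_0,u_1)\in\Gamma^3$;
* a direction $d\in\{-1,0,1\}$;
* an address bit $b$, a carry bit $k$, and a zero flag $o$.

Refuter controls $e\in\{-1,0,1\}$. Each finite range is encoded by logarithmically many Boolean variables, with every bit pattern denoting some value. The constraints are as follows.

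* $I$: $z\in R\times\Delta$ and $o=\neg b$.
* $H$, when $c\ne L-1$:
$$z'=z,\qquad d'=d,\qquad o'=o\wedge\neg b',\qquad k'=k\wedge\big(b\leftrightarrow(d=-1)\big).$$
* $H$, when $c=L-1$:
$$f(u)=z,\qquad z'=u_e,\qquad d'=e,\qquad k'=(e\ne0),\qquad o'=\neg b'.$$
* $V$: $b''=b\oplus k''$.
* $E$: $c=L-1$; and $z=(q_0,\square)$ if $o$ holds, while $z=\square$ otherwise.

Let $\varphi$ be the formula of this system, and let
$$\hat\varphi=\varphi\vee\big(\mathit{count}\wedge\mathsf F(\mathit{last}\wedge c\ne L-1)\big).$$
Both formulae are computable in time polynomial in $m+|M|$, and have size $O(m)$ when $M$ is fixed.

**Theorem 5.** *We have*
$$\mathrm{Sp}(\varphi)=\{(T+1)L:\ T\ge0\text{ and the state of }M\text{ after }T\text{ steps is in }R\}.$$
*Moreover, $\mathrm{Sp}(\hat\varphi)$ consists of $\mathrm{Sp}(\varphi)$ and all $t\ge1$ not divisible by $L$.*

*Proof.* By Lemma 4, $t\in\mathrm{Sp}(\varphi)$ exactly when Prover can make all consistent traces of length $t$ valid. By $E$, this requires $t=(T+1)L$ for some $T\ge0$.

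We first describe the valid traces. Let $i_r$ be the number written on $b$ in row $r$, least significant bit first. Let $z_r$, $u^r$ and $e_r$ be the values in the last round of that row.

By $V$, row $r+1$ flips exactly those bits of $i_r$ at which $k$ holds. If $e_r=0$, no bit is flipped. If $e_r=1$, flipping starts at the lowest bit and continues as long as the new bit is $0$. If $e_r=-1$, it continues as long as the new bit is $1$. In all cases $i_{r+1}=i_r+e_r$ in $\mathbb Z_K$. Also, $o$ holds at the end of row $r$ exactly when $i_r=0$. A valid trace therefore satisfies
$$z_0\in R\times\Delta,\qquad z_T=x_0(i_T),\tag{1}$$
$$f(u^r)=z_r,\qquad z_{r+1}=u^r_{e_r},\qquad i_{r+1}=i_r+e_r\qquad(r<T).\tag{2}$$
Conversely, Prover can start with $d=k=0$ and maintain the auxiliary variables as the constraints prescribe, since this needs no knowledge of Refuter's current move. So Prover can enforce validity if it can enforce (1) and (2).

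Suppose the state after $T$ steps is in $R$. Prover takes $i_0$ to be the head position in $x_T$. It plays $z_r=x_{T-r}(i_r)$ and, for $r<T$, plays $u^r_\delta=x_{T-r-1}(i_r+\delta)$. Then (1) and (2) hold whatever Refuter does.

Suppose instead that this state is not in $R$, and that some strategy makes all consistent traces of length $t$ valid. We build a consistent trace with $z_r\ne x_{T-r}(i_r)$ for every $r$. For $r=0$ this follows from (1), because no cell of $x_T$ is in $R\times\Delta$.

Assume it holds for some $r<T$. Since $f(u^r)=z_r$, there is a $\delta$ with $u^r_\delta\ne x_{T-r-1}(i_r+\delta)$. Prover's move in the last round of row $r$ does not depend on $e_r$, so we may choose $e_r=\delta$. By (2), the inequality then holds for $r+1$. At $r=T$ it contradicts (1).

Finally, Prover can enforce the second disjunct of $\hat\varphi$ when $L$ does not divide $t$, and no trace of length $t$ satisfies it otherwise. ∎

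**Corollary 6.** *For LTLf and for LDLf, it is 2EXPSPACE-complete to decide whether $\mathrm{Sp}(\varphi)$ is nonempty, and also whether it contains every $t\ge1$.*

*Proof.* Let $\mathcal D$ be a $2$-exponential deterministic automaton for the traces satisfying $\varphi$, and let $W_0$ be its accepting set. Let $W_{t+1}$ contain the states from which some Prover move leads into $W_t$ for every Refuter move. Then $t\in\mathrm{Sp}(\varphi)$ exactly when $W_t$ contains the initial state. Every set in the sequence $W_1,W_2,\dots$ occurs among its first $2^{|\mathcal D|}$ terms, which can be enumerated in space polynomial in the size of $\mathcal D$.

For hardness, take a language in 2EXPSPACE and an input word. Let $M$ write that word, run a decider on it, and then stay in $q_{\rm acc}$ or $q_{\rm rej}$ forever. A polynomially large $m$ provides enough tape. For $R=\{q_{\rm acc}\}$, the word is accepted exactly when $\mathrm{Sp}(\varphi)\ne\emptyset$. For $R=Q\setminus\{q_{\rm rej}\}$, it is accepted exactly when $\mathrm{Sp}(\hat\varphi)$ contains every $t\ge1$. ∎

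**Corollary 7.** *For every $m\ge1$ there are a number $P_m\ge\exp_3(m)$ and LTLf formulae $\alpha_m,\beta_m$ of size $O(m)$ such that*
$$\mathrm{Sp}(\alpha_m)=\{P_m\},\qquad\mathrm{Sp}(\beta_m)=\{1,2,\dots\}\setminus\{P_m\}.$$

*Proof.* Let $M$ mark its starting cell and use the other $K-1$ cells as a binary counter. It increments the counter until a carry reaches the mark. It then passes once through a state $q_*$ and loops in another state. This machine does not depend on $m$, and it is in $q_*$ at a single time $T_*\ge2^{K-1}$.

Put $P_m=(T_*+1)L\ge2^K$. Take $\alpha_m=\varphi$ for $R=\{q_*\}$, and $\beta_m=\hat\varphi$ for $R=Q\setminus\{q_*\}$. ∎

## 5. Hardness of NE Non-Emptiness and Equilibrium Checking

We pass from synthesis to equilibria by matching pennies, as in [8, 10], but without extra players. Given $\varphi$, let $\mathcal G_\varphi$ be the following game. Player 1 controls Prover's variables and a fresh variable $p_1$. Player 2 controls Refuter's variables and a fresh variable $p_2$. The goals are
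$$\gamma_1=(p_1\leftrightarrow p_2),\qquad\gamma_2=\neg(p_1\leftrightarrow p_2)\wedge\neg\varphi.$$

**Lemma 8.** *The following hold whether player 2 is myopic or reactive.*

*(a) If player 1 is reactive, then $\mathcal G_\varphi[t]$ has an equilibrium if and only if $t\in\mathrm{Sp}(\varphi)$.*

*(b) $\mathcal G_\varphi$ has an equilibrium if and only if Prover has a strategy, myopic if player 1 is myopic, whose consistent traces of every length satisfy $\varphi$.*

*Proof.* We prove both parts together, considering only traces of length $t$ in (a).

Given such a Prover strategy, let player 1 follow it with $p_1$ false, and let player 2 keep all its variables false. Player 1 achieves its goal, and no trace consistent with its strategy satisfies $\gamma_2$. This is an equilibrium.

Conversely, player 1 achieves its goal in every equilibrium, since it can match the first value of $p_2$. So player 2 loses, and by (†) no trace consistent with $\sigma_1$ satisfies $\gamma_2$. Run $\sigma_1$ with $p_2$ fixed to the opposite of the first value of $p_1$. This gives a Prover strategy whose consistent traces satisfy $\varphi$, and it is myopic if $\sigma_1$ is. ∎

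**Theorem 9.** *For each fixed $(n,\mu)$ with $n\ge2$, NE Non-Emptiness, E-Nash and A-Nash are EXPSPACE-complete in type I, 2EXPTIME-complete in type II, and 2EXPSPACE-complete in type III. Hardness holds for LTLf goals.*

*Proof.* Theorem 3 gives the upper bounds. NE Non-Emptiness is E-Nash for $\top$ and the complement of A-Nash for $\bot$, so it suffices to prove its hardness.

*Type III.* Make player 1 reactive. By Lemmas 1 and 8(a), $\mathcal G_\varphi^+$ has an equilibrium exactly when $\mathrm{Sp}(\varphi)\ne\emptyset$. Apply Corollary 6.

*Type II.* Alternating exponential space equals 2EXPTIME [4]. Take an alternating exponential-space machine that halts on every branch, together with an input. For a polynomially large $m$, we may assume that it starts in cell $1$ of a blank tape, writes its input, stays within cells $1,\dots,L-2$, and repeats a halting configuration forever.

We may also assume that each configuration has two successors, possibly equal. A bit $a$ selects the successor in existential states, and a bit $d$ does so in universal states. Each pair $(a,d)$ then gives a local rule $f_{a,d}$.

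Prover controls $c$, a triple $u\in\Gamma^3$, and bits $a$, $d$ and $\mathit{init}$. Refuter controls a bit $e$. Let $S$ be the following system.

* $I$: $\mathit{init}$ holds and $u_{-1}=\square$.
* $H$: $u'_{-1}=u_0$, $u'_0=u_1$, and $\mathit{init}'=\mathit{init}\wedge(c\ne L-1)$. In addition, $a'=a$ and $d'=d$ if $c\ne L-1$, and $d'=e$ otherwise.
* $V$: $u''_0=f_{a'',d''}(u)$.
* $E$: $u_0$ does not carry the rejecting state. If $\mathit{init}$ holds, then $u_0$ is $(q_0,\square)$ when $c=1$ and is $\square$ otherwise.

Suppose all prefixes of a play are valid, so that $E$ holds in every round. Then $u$ is a sliding window on the sequence of symbols $u_0$. By induction, the rows spell successive configurations of a branch that never rejects. The border cells stay blank, so windows that cross a row boundary give the correct values. Prover makes the existential choices and Refuter the universal ones.

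Conversely, Prover can write such a branch as it unfolds. The only symbol it must announce ahead of its row is a blank border cell. Hence Prover can keep all prefixes valid exactly when the machine accepts. Finite memory suffices, as there are finitely many configurations. By Lemmas 4 and 8(b), acceptance is equivalent to the existence of an equilibrium in $\mathcal G_{\varphi_S}$ with player 1 reactive.

*Type I.* Use the same system for a deterministic exponential-space machine, omitting $a$, $d$ and $e$. If the machine accepts, Prover writes one fixed ultimately periodic word, which a myopic strategy can do. If it rejects, no strategy keeps all prefixes valid. Lemmas 4 and 8(b) apply again. ∎

The same games settle the fixed-horizon problem and the size of equilibrium strategies.

**Theorem 10.** *(a) Deciding whether $\mathcal G[t]$ has an equilibrium for some $t$ is 2EXPSPACE-complete. Hardness holds for two reactive players with LTLf goals.*

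*(b) For every $m\ge1$ there is a three-player game of size $O(m)$, with LTLf goals and exactly one myopic player, that has an equilibrium and in which every equilibrium uses a machine with at least $\exp_3(m)$ states.*

*Proof.* For (a), membership follows from Lemma 1 and Theorem 3. Hardness follows from Lemma 8(a) and Corollary 6.

For (b), take $\mathcal G_{\alpha_m}^+$ with players 1 and 2 reactive. By Lemmas 1 and 8(a), it has an equilibrium, and in every equilibrium $\mathit{end}$ first holds in round $P_m-1$. A myopic machine with $s$ states produces each of its outputs for the first time within its first $s$ rounds. So the clock needs at least $P_m$ states. ∎

## 6. Lower Bounds on Automata

For an automaton with state set $Z$ and an infinite word $v$, let $Z(v)$ be the set of states from which $v$ is accepted. Even for alternating automata, acceptance of $uv$ depends only on $u$ and $Z(v)$.

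**Games of Type III.** We let Refuter decide when Prover must start enforcing the formula $\beta_m$ of Corollary 7. Write $P=P_m$.

In the game $\mathcal H_m$, player 1 is reactive, controls Prover's variables and a fresh variable $a$, and has the goal $\top$. Player 2, of either kind, controls Refuter's variables and a fresh variable $g$. Its goal is
$$\neg g\ \mathsf U\ (g\wedge a\wedge\mathsf X\neg\beta_m).$$
Call a trace *quiet* if no variable other than $a$ ever holds in it. Player 2 loses on every quiet trace.

**Lemma 11.** *A quiet trace $w$ of length $t$ fails to be a Nash run of $\mathcal H_m[t]$ if and only if $t>P$ and $a$ holds in round $t-1-P$.*

*Proof.* Suppose $a$ holds in round $s=t-1-P\ge0$, and take any profile producing $w$. Let player 2 follow $w$ before round $s$ and set $g$ in round $s$. Player 1 still sets $a$ in that round. Exactly $P$ rounds remain, and $P\notin\mathrm{Sp}(\beta_m)$. So some continuation consistent with the strategy of player 1 violates $\beta_m$, and the profile is not an equilibrium.

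Otherwise, let player 2 keep its variables false. Let player 1 follow $w$ up to and including the first round $s$ in which $g$ holds. If $s<t-1$ and $a$ holds in round $s$, then $t-1-s\in\mathrm{Sp}(\beta_m)$, and player 1 enforces $\beta_m$ on the remaining rounds. In every other case the goal of player 2 fails regardless. This is an equilibrium producing $w$. ∎

**Theorem 12.** *For each fixed $(n,\mu)$ of type III and every $m\ge1$, there is a game of size $O(m)$ with LTLf goals such that every automaton recognising its Nash runs has at least*

* *$\exp_4(m)$ states if it is deterministic,*
* *$\exp_3(m)$ states if it is nondeterministic,*
* *$\exp_2(m)$ states if it is alternating.*

*Proof.* Take $\mathcal H_m^+$. Write $0$, $1$ and $\#$ for the letters $\emptyset$, $\{a\}$ and $\{\mathit{end}\}$. By Lemmas 1 and 11, for $u\in\{0,1\}^*$ the play $u\#^\omega$ is a Nash run exactly when $u$ belongs to
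$$U=\{0,1\}^*\setminus\big(\{0,1\}^*\,1\,\{0,1\}^{P-1}\big).$$
Given an automaton for the Nash runs, restrict it to the letters $0$ and $1$, and make $Z(\#^\omega)$ its set of final states. This yields a finite-word automaton for $U$ with the same states and the same kind of branching.

Two words of length $P$ that differ at position $i$, counted from $0$, are separated by the suffix $0^i$. So a deterministic automaton for $U$ needs $2^P$ states. A nondeterministic automaton with $s$ states has a deterministic equivalent with $2^s$ states, and an alternating one has a deterministic equivalent with $2^{2^s}$ states [4]. The three lower bounds are therefore $2^P$, $P$ and $\log_2P$, where $P\ge\exp_3(m)$. ∎

**Games of Type II.** The classical doubly exponential lower bounds for deterministic automata ask whether a word occurs in a list of words [4, 14]. A punishing player can exhibit an element on which two sets differ. This lets us ask whether a *set* of words occurs in a list of sets.

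**Theorem 13.** *For each fixed $(n,\mu)$ of type II and every $m\ge1$, there is a game of size $O(m)$ with LTLf goals such that every alternating automaton recognising its Nash runs has at least $\exp_2(m)$ states. In particular, this holds for nondeterministic and deterministic automata.*

*Proof.* Player 1 is reactive, controls $x_1,\dots,x_m,a,b,\mathit{ask}$, and has the goal $\top$. Player 2, of either kind, controls $g$. Put
$$\mathit{eq}=\bigwedge_h\big(x_h\leftrightarrow\mathsf F(\mathit{last}\wedge x_h)\big),\qquad\mathit{chk}=\mathit{ask}\wedge g\wedge\mathsf X\,\mathit{last},$$
$$\gamma_2=\mathsf F\,\mathit{chk}\wedge\Big(\mathsf F(a\wedge\mathit{eq}\wedge\neg\mathit{last})\leftrightarrow\mathsf F\big(b\wedge\mathit{eq}\wedge(b\ \mathsf U\ \mathit{chk})\big)\Big).$$

Let $\Omega$ be the set of subsets of $\{x_1,\dots,x_m\}$. For $A\subseteq\Omega$, let $u_A$ list the letters $\xi\cup\{a\}$ with $\xi\in A$. For $B\subseteq\Omega$, the *block* of $B$ lists the letters $\xi\cup\{b\}$ with $\xi\in B$ and ends with the letter $\{\mathit{ask}\}$. For a family $\mathcal F$ of subsets of $\Omega$, let $v_{\mathcal F}$ consist of the blocks of its members followed by $\emptyset^\omega$.

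We claim that $\pi=u_Av_{\mathcal F}$ is a Nash run exactly when $A\notin\mathcal F$. Player 2 loses on $\pi$, since $g$ never holds. Suppose round $s$ ends the block of $B$. Consider a trace of length $s+2$ in which player 1 follows $\pi$ through round $s$ and $g$ holds in round $s$. This trace satisfies $\gamma_2$ exactly when the last valuation of $x_1,\dots,x_m$ lies in both or neither of $A$ and $B$.

If $A\in\mathcal F$, player 2 can therefore win by first setting $g$ at the end of the block of $A$.

If $A\notin\mathcal F$, let player 2 never set $g$. Let player 1 follow $\pi$ up to and including the first round $s$ in which $g$ holds, and never set $\mathit{ask}$ afterwards. If round $s$ ends the block of $B$, player 1 next plays an element of the symmetric difference of $A$ and $B$. The formula $\mathit{chk}$ can hold only in round $s$, so no consistent trace satisfies $\gamma_2$. This proves the claim.

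It follows that the sets $Z(v_{\mathcal F})$ are distinct for the $\exp_3(m)$ families $\mathcal F$. Hence $2^{|Z|}\ge\exp_3(m)$. ∎

**Games of Type I.** Here it suffices to make player 1 repeat a row.

**Theorem 14.** *For each fixed $n=\mu\ge2$ and every $m\ge1$, there is a game of size $O(m)$ with LTLf goals whose Nash runs require $\exp_1(m)$ states for alternating automata, and $\exp_2(m)$ states for nondeterministic or deterministic automata.*

*Proof.* Let $S$ have Prover variables $c$ and $b$, with $I=H=E=\top$ and with $V$ stating $b''=b$. Take $\mathcal G_{\varphi_S}$ with both players myopic. For $u\in\{0,1\}^L$, let $[u]$ be the row with the correct counter, with $u$ written on $b$, and with all other variables false.

On $[u][v]^\omega$, player 1 achieves its goal and player 2 loses. The moves of player 1 do not change after a deviation. So by (†) and Lemma 4, this play is a Nash run exactly when all its prefixes are valid, that is, when $u=v$.

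The $2^L$ sets $Z([v]^\omega)$ are thus distinct, which gives $|Z|\ge L$. For a nondeterministic automaton, choose an accepting run on each $[u]^\omega$. If two of them were in the same state after $L$ letters, some $[u][v]^\omega$ with $u\ne v$ would be accepted. Hence $|Z|\ge2^L$. ∎

## 7. Concluding Remarks

**Strong Nash Equilibria.** In every game used for our lower bounds, all players other than player 2 achieve their goals in every Nash equilibrium. The only nonempty coalition whose members could all gain is therefore $\{2\}$. So the Nash equilibria of these games are exactly their strong Nash equilibria in the sense of [10], and all the lower bounds hold for that concept too.

**Other Goals and Models.** The lower bounds also apply to the quantified-prefix goals and the Reactive Modules games of [10], which contain our games as special cases.

Those for type III hold for ordinary LTL goals as well. To see this, translate an LTLf formula $\gamma$ by
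$$(\mathsf X\psi)^*=\neg\mathit{end}\wedge\mathsf X\psi^*,\qquad(\psi\ \mathsf U\ \chi)^*=(\psi^*\wedge\neg\mathit{end})\ \mathsf U\ \chi^*,$$
leaving atoms and Boolean connectives unchanged. The LTL formula $\mathsf F\,\mathit{end}\wedge\gamma^*$ defines the same set of plays as the corresponding goal in $\mathcal G^+$.

**Scope of the Bounds.** We have proved the matching upper bounds for pure Nash equilibria of iterated Boolean games with LDLf goals. The state bounds are tight in the number of exponentials, and we have not optimised the polynomial at the top. Our hard instances fix the number of players, while the number of variables grows with the instance.
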